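# On mutual information estimation for mixed pairs with many labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the mutual information between a discrete variable with $m$ values and a continuous vector in dimension $d$ can be estimated from $N$ observations, when $m$ grows with $N$. The conditional densities are $s$-Hölder and bounded away from zero on a cube. If all label probabilities are at least of order $1/m$ and $m\le N^{1-\delta}$, the minimax rate is
$$\max_{k\ge1}\big(m^{k-1}/N^k\big)^{ks/(2ks+(k-1)d)}.$$
This rate has infinitely many phase transitions. For unrestricted label probabilities we obtain the rate for every $m$. We also find the exact number of labels up to which the oracle estimator can be matched, and prove a central limit theorem for countably many labels.

## 1 Introduction

A density $f$ on $\mathbb R^d$ has entropy $H(f)=-\int f\log f$. A mixed pair $(X,Y)$ consists of a discrete *label* $X$, with $p_i=\mathbb P(X=i)$, and a vector $Y$ that has density $f_i$ given $X=i$; see [13]. Writing $f=\sum_ip_if_i$, its mutual information is
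$$I=H(f)-\sum_ip_iH(f_i).\tag{1}$$

Beknazaryan, Dang and Sang [1] derive (1) for countably many labels and estimate its terms by kernel methods. For a fixed finite set of labels and $d\le3$, they obtain a central limit theorem by comparing their estimator with an oracle that knows the densities.

With a fixed number of labels, (1) is a finite combination of classical entropy problems. But a label may be a stimulus, a speaker or a word, and then the number $m$ of labels is large. Each $f_i$ is seen through only about $N/m$ observations. The random errors of the $m$ entropy estimates average out, while their biases do not. Our aim is to find the best attainable accuracy in this situation.

The answer involves the quantities
$$r_k=\big(m^{k-1}/N^k\big)^{ks/(2ks+(k-1)d)},\qquad k=1,2,\dots$$
Here $r_k$ is the cost of estimating the $k$-th term of the Taylor expansion of the entropy. We prove the following.

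* For balanced labels and $m\le N^{1-\delta}$, the minimax rate is $\max_kr_k$, with no logarithmic gap (Theorem 2.1). For bounded $m$, only $r_1=N^{-1/2}$ and $r_2\asymp N^{-4s/(4s+d)}$ matter. As $m$ grows, the cubic term takes over, then the quartic term, and so on without end.
* The oracle of [1] can be matched to first order if and only if $m=o(N^{1-d/(4s)})$. For a fixed countable alphabet, it suffices that $s>d/4$ and $\sum_i\sqrt{p_i}<\infty$ (Theorem 2.2).
* With slightly more than $\log N$ observations per label, the rate is still $N^{-s/(2s+d)+o(1)}$. With $o(\log N)$ observations per label, no polynomial rate is possible (Theorem 2.3).
* For unrestricted label probabilities, the rate acquires exactly one more term, $m/(N\log N)$ (Theorem 2.4).

For mixed pairs, Gao et al. [5] proved consistency of a nearest-neighbor estimator. Moon, Sricharan and Hero [12] obtained the parametric rate and a normal limit for a fixed finite alphabet, with densities bounded away from zero and $s>d/2$. Efficient one- and two-sample estimators that allow unbounded support are given in [2, 3]. For a single density, the rate $N^{-1/2}+N^{-4s/(4s+d)}$ for smooth functionals goes back to [4, 9, 10], and vanishing densities are treated in [6]. For purely discrete data, the term $m/(N\log N)$ is known from [8, 16, 17]. Hernández [7] studies the information between a many-valued label and a binary response. We know of no earlier minimax result for a growing alphabet paired with a continuous variable.

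Several of our tools come from this literature. Expansion around a pilot estimator is used in [4, 10], and multiscale truncation of higher-order terms in [9, 14, 15]. Moment-matching priors appear in Lepski, Nemirovski and Spokoiny [11]. Their rate for even $L_k$ norms in white noise corresponds to $r_k^{1/k}$ with $m=d=1$. The Chebyshev constructions in Theorem 2.4 adapt those of Wu and Yang [17, 18].

## 2 Main results

Fix $d\ge1$, $s>0$, $B>1$ and $0<\kappa\le1$, and let $s_0=\lceil s\rceil-1$.

**Definition 2.1.** The class $\mathcal F$ consists of the densities $f$ on $[0,1]^d$ such that $1/B\le f\le B$, all derivatives of order at most $s_0$ are bounded by $B$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $B$.

**Definition 2.2.** The class $\mathcal P_m$ consists of the laws of mixed pairs with $X\in\{1,\dots,m\}$ and all $f_i\in\mathcal F$. The *balanced* class $\mathcal B_m\subset\mathcal P_m$ is defined by $\min_ip_i\ge\kappa/m$.

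The marginal density $f$ also belongs to $\mathcal F$. We observe independent copies $(X_j,Y_j)$, $j\le N$. Write $\|W\|=(EW^2)^{1/2}$ and
$$R_N(\mathcal P)=\inf_{\hat I}\sup_{P\in\mathcal P}\|\hat I-I\|.$$
Allowing randomized estimators does not change this risk, by Jensen's inequality. The oracle of [1] is
$$\bar I=\frac1N\sum_{j=1}^N\log\frac{f_{X_j}(Y_j)}{f(Y_j)}.$$
It has mean $I$ and variance $\sigma^2/N$, where $\sigma^2=\operatorname{var}\log\{f_X(Y)/f(Y)\}$. Both $I$ and $\bar I$ lie in $[-2\log B,2\log B]$. We truncate all our estimators of $I$ to this interval, which cannot increase their distance from either.

Put $n=\max(1,N/m)$ and
$$D_k=2ks+(k-1)d,\qquad a_k=\frac{ks}{D_k},\qquad a=\frac{s}{2s+d},\qquad r_k=(Nn^{k-1})^{-a_k}.$$
Then $a_1=1/2$ and $a_k\downarrow a$. If $m=N^\beta\le N$, comparing exponents gives
$$r_{k+1}\ge r_k\iff\beta\ge\beta_k:=1-\frac{d}{k\{2(k+1)s+(k-1)d\}}.\tag{2}$$
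The $\beta_k$ increase strictly to $1$. So $r_k$ is the largest term when $\beta_{k-1}\le\beta\le\beta_k$, where $\beta_0=-\infty$.

Positive constants $c,C$ may depend on the fixed parameters, but never on $m$, $N$ or the unknown law. Statements involving $N$ hold for $N$ above a constant of the same kind.

We begin with an entropy estimator whose bias can be made far smaller than its standard deviation. Let $V_1,\dots,V_q$ be a sample from some $f\in\mathcal F$, and put $\bar H_q=-q^{-1}\sum_j\log f(V_j)$.

Let $\Pi_j$ be the orthogonal projection in $L^2([0,1]^d)$ onto the functions that are polynomials of degree at most $s_0$ on each dyadic cube of side $2^{-j}$. These spaces are nested. By scaling and Taylor's theorem,
$$|\Pi_j(y,z)|\le C2^{jd},\qquad\int\Pi_j(y,z)^2dz\le C2^{jd},\qquad\|f-\Pi_jf\|_\infty\le C2^{-js}.\tag{3}$$
The operator $\Pi_j$ acts on empirical measures through its kernel.

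Let $K\ge2$ and $q\ge2K$, and put $b=\lfloor q/(2K)\rfloor$. Let $j_0$ be the largest integer with $2^{j_0(2s+d)}\le b$, and set $\varepsilon=2^{-j_0s}$. Then $\varepsilon\asymp b^{-a}$ and $2^{j_0d}\le b\varepsilon^2$.

Split the sample into halves of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$, with empirical measures $\mathbb P'$ and $\mathbb P''$. Take $K$ disjoint blocks of size $b$ in the second half, with empirical measures $\mathbb P_1,\dots,\mathbb P_K$. The pilot $g$ is $\Pi_{j_0}\mathbb P'$ truncated to $[1/B,B]$. With $e=f-g$, Taylor's formula gives
$$H(f)=\int g-1-\int f\log g+\sum_{k=2}^K\int w_ke^k+\mathrm{Rem},\tag{4}$$
where $w_k=(-1)^{k-1}g^{1-k}/\{k(k-1)\}$ and $|\mathrm{Rem}|\le B^K\int|e|^{K+1}$.

Decompose $e$ into scales by setting
$$e_0=\Pi_{j_0}f-g,\qquad e_v=(\Pi_{j_0+v}-\Pi_{j_0+v-1})f\quad(v\ge1),\qquad t_v=\sum_{v'\ge v}e_{v'}.$$
For $u\in\mathbb N_0^{k-1}$ write $|u|=\sum_iu_i$ and $u^*=\max_iu_i$. For $1\le l\le k$, let $v(u,l)$ be the least integer that exceeds $u_i$ for $i<l$ and is at least $u_i$ for $i\ge l$. Thus $v(u,l)\ge u^*$. Expand $(\sum_ve_v)^k$ and group the terms by the first position $l$ at which the largest index occurs. This gives
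$$e^k=\sum_{u\in\mathbb N_0^{k-1}}\sum_{l=1}^kt_{v(u,l)}\prod_{i=1}^{k-1}e_{u_i}.\tag{5}$$
The finest factor has been summed over all its scales. It enters linearly, so it can be estimated without smoothing.

Define $\hat e_v^{(i)}$ by replacing $f$ with $\mathbb P_i$ in $e_v$. For a function $F$, define
$$\hat t_0(F)=\mathbb P_KF-\int Fg,\qquad\hat t_v(F)=\mathbb P_K(F-\Pi_{j_0+v-1}F)\quad(v\ge1).$$
Given finite sets $\mathcal U_k\subset\mathbb N_0^{k-1}$, let
$$T'=\int g-1-\mathbb P''\log g+\sum_{k=2}^K\sum_{u\in\mathcal U_k}\sum_{l=1}^k\hat t_{v(u,l)}\Big(w_k\prod_{i=1}^{k-1}\hat e^{(i)}_{u_i}\Big).$$
Exchange the halves to obtain a second such statistic. Let $T$ be the average of the two, each weighted by the size of the half not used for its pilot. For $q<2K$ put $T=0$.

**Lemma 2.1.** *For $q\ge2K$ we have $|ET-H(f)|\le\mathcal E_1$ and $\|T-\bar H_q\|\le\mathcal E_1+\mathcal E_2$, where*
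$$\mathcal E_1=(C_0\varepsilon)^{K+1}+\sum_{k=2}^K(C_0\varepsilon)^k\sum_{u\notin\mathcal U_k}2^{-s(|u|+u^*)},$$
$$\mathcal E_2=b^{-1/2}\Big\{C_0\varepsilon+\sum_{k=2}^K(C_0\varepsilon)^{k-1}\sum_{u\in\mathcal U_k}2^{d|u|/2}\Big\}.$$
*The constant $C_0$ depends only on $s,d,B$, and not on $K$.*

**Proof.** Put $\rho=\varepsilon+|e|$. The variable $\Pi_{j_0}\mathbb P'(y)$ is an average of at least $Kb$ independent terms. By (3), their absolute values and variances are at most $Cb\varepsilon^2$. The moment form of Bernstein's inequality gives, for $2\le p\le4K$,
$$\sup_y\{E\rho(y)^p\}^{1/p}\le C\big(\varepsilon+\varepsilon\sqrt{p/K}+\varepsilon^2p/K\big)\le C\varepsilon.\tag{6}$$

Now condition on the first half of the sample. By (3),
$$|e_v|+|t_v|\le C\rho2^{-sv},\qquad E\big[\hat e_v^{(i)}(y)^2\mid g\big]\le C\rho(y)^22^{dv}.\tag{7}$$
For fixed $F$, the statistics $\hat t_v(F)$ and $\int F\hat e_v^{(i)}$ have means $\int Ft_v$ and $\int Fe_v$. Each has variance at most $Bb^{-1}\int F^2$, because orthogonal projections are contractions.

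Consider one summand $Z=\hat t_v(w_k\prod_i\hat e_{u_i}^{(i)})$. The blocks are independent, so its mean is $\int w_kt_v\prod_ie_{u_i}$. Given the first $k-1$ blocks, its mean is $Z'=\int w_kt_v\prod_i\hat e^{(i)}_{u_i}$. Apply the law of total variance to $Z$, and the Efron–Stein inequality over blocks to $Z'$. With all expectations conditional on $g$, we get
$$\operatorname{var}Z\le\frac BbE\int w_k^2\prod_i\big(\hat e^{(i)}_{u_i}\big)^2+\frac Bb\sum_iE\int w_k^2t_v^2\prod_{i'\ne i}\big(\hat e^{(i')}_{u_{i'}}\big)^2\le\frac{C^k2^{d|u|}}b\int\rho^{2k-2}.$$
The conditional variance of $\mathbb P''\log(f/g)$ is at most $Cb^{-1}\int\rho^2$.

Let $W=T'+\mathbb P''\log f$. These variance bounds, (6) and Minkowski's inequality give $\|W-E(W\mid g)\|\le\mathcal E_2$. By (4), (5) and (7),
$$|E(W\mid g)|\le B^K\int\rho^{K+1}+\sum_{k=2}^KC^k\Big(\int\rho^k\Big)\sum_{u\notin\mathcal U_k}2^{-s(|u|+u^*)}.$$
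Hence $\|E(W\mid g)\|\le\mathcal E_1$, again by (6). Finally, $T-\bar H_q$ is a convex combination of two variables of the form $W$. ∎

Each order $k$ needs its own resolution. The sets $\mathcal U_k$ below slightly penalize unequal scales, which avoids logarithmic losses.

**Lemma 2.2.** *Fix $A\ge1$ and $K\ge2$ with $a(K+1)\ge A$, and put*
$$\omega(q,M)=\sum_{k=2}^K(Mq^k)^{-a_k}.$$
*For all $q\ge1$ and $M\ge1$ there is an estimator $T_{q,M}$ such that, for all $f\in\mathcal F$,*
$$|ET_{q,M}-H(f)|\le C\{\omega(q,M)+q^{-A}\},\qquad\|T_{q,M}-\bar H_q\|\le C\{\sqrt M\,\omega(q,M)+q^{-A}\}.$$

**Proof.** The case $q<2K$ is trivial. Otherwise $b\asymp q$ and $\varepsilon\asymp q^{-a}$. For each $k$, define $U\ge0$ by $2^{UD_k}=Mq\varepsilon^2$. Put
$$x(u)=u^*-\frac{|u|}{k-1}\ge0,\qquad z(u)=|u|+\frac{x(u)}4,\qquad\mathcal U_k=\{u:z(u)\le(k-1)U\}.$$
At most $C(j+1)^{k-1}$ indices $u$ have $\lfloor z\rfloor=i$ and $\lfloor x\rfloor=j$. Indeed, $|u|$ then takes at most two values, and each coordinate is within $(k-1)(j+1)$ of $|u|/(k-1)$. Also
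$$|u|+u^*\ge\frac{k}{k-1}z+\frac x2,\qquad|u|=z-\frac x4.$$
Summing first over $j$ and then over $i$, we obtain
$$\sum_{u\notin\mathcal U_k}2^{-s(|u|+u^*)}\le C2^{-ksU},\qquad\sum_{u\in\mathcal U_k}2^{d|u|/2}\le C2^{(k-1)dU/2}.$$
The choice of $U$ and the identity $a(k-2a_k)=(k-1)a_k$ give
$$\varepsilon^k2^{-ksU}\asymp(Mq^k)^{-a_k},\qquad q^{-1/2}\varepsilon^{k-1}2^{(k-1)dU/2}=\sqrt M\,\varepsilon^k2^{-ksU}.$$
The first term of $\mathcal E_2$ is absorbed because $0\in\mathcal U_2$, and $\varepsilon^{K+1}\le Cq^{-A}$. Now apply Lemma 2.1. ∎

For lower bounds we use a standard reduction to testing.

**Lemma 2.3.** *Let $\pi_0,\pi_1$ be finitely supported priors on pairs $(\Lambda,P)$ with $\Lambda\ge2N$. Suppose that the corresponding mixtures of Poisson processes with intensity $\Lambda P$ are within $1/4$ in total variation. Suppose also that $\pi_j(I(P)\in S_j)\ge7/8$ for two sets $S_0,S_1$ at distance $\Delta>0$. Then every estimator has $\|\hat I-I\|\ge\Delta/10$ at some $P$ charged by one of the priors.*

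**Proof.** For $N\ge16$, the process has at least $N$ points with probability at least $7/8$. On this event, $N$ of its points chosen at random form a sample from $P$. Apply $\hat I$ to them and select the nearer set $S_j$. If the conclusion failed, each error probability of this test would be at most $1/8+1/8+1/25$. But their sum is at least $3/4$. ∎

**Lemma 2.4.** *Fix $k\ge2$ and $c_0>0$. Suppose that $3\le m\le N$ or $m=k=2$, and that $r_k\ge c_0N^{-1/2}$. Then every estimator has $\|\hat I-I\|\ge cr_k$ at some $P\in\mathcal B_m$ under which $X$ and $Y$ are both uniform and $\max_i\|f_i-1\|_\infty\le N^{-s/D_k}$.*

**Proof.** Let $(c_1,\dots,c_\ell)=(\frac12,\frac12,-1)$ if $m\ge3$, and $(1,-1)$ if $m=2$. Then $\sum_lc_l=0$ and $\sum_lc_l^k\ne0$. Choose $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$, $\int\psi=0$ and $\int\psi^j\ne0$ for all $j\ge2$. Three disjoint translates of a nonnegative bump, with weights $\frac12,\frac12,-1$, will do.

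Take $p_i=1/m$. Form $\lfloor m/\ell\rfloor$ groups of $\ell$ labels, and give any remaining label the uniform density. Partition $[0,1]^d$ into cubes of side $h$, where $1/h$ is an integer. A *cell* is a group together with a cube, so there are $\Gamma=\lfloor m/\ell\rfloor h^{-d}$ cells.

Each cell carries a parameter $\xi\in[0,1]$. On its cube, with lower corner $y_0$, the $l$-th label of its group has density
$$1+\zeta h^s\xi c_l\,\psi\big((y-y_0)/h\big).$$
For a small constant $\zeta\le1/10$, independent of $k$, these densities lie in $\mathcal F$. The marginal of $Y$ is uniform. Hence
$$I=\frac{h^d}m\sum_{\text{cells}}G(\zeta h^s\xi),\qquad G(t)=\sum_l\int(1+tc_l\psi)\log(1+tc_l\psi).\tag{8}$$
For $|t|\le\zeta$ we have $0\le G(t)\le Ct^2$ and
$$G^{(k)}(t)=(-1)^k(k-2)!\sum_l\int\frac{(c_l\psi)^k}{(1+tc_l\psi)^{k-1}}.\tag{9}$$
In particular, $G^{(k)}(0)\ne0$.

Let $\nu=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_{j/k}$. The probability measures $\nu_1=\nu^++\frac12\delta_0$ and $\nu_0=\nu^-+\frac12\delta_0$ have the same moments of every order below $k$. Under $\pi_j$, let $\Lambda=2N$ and draw the cell parameters independently from $\nu_j$. By the mean value theorem for finite differences, the prior means of $I$ differ by at least
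$$\Delta_0=\frac16\Big(\frac{\zeta h^s}{2k}\Big)^k\min_{0\le t\le\zeta h^s}|G^{(k)}(t)|.\tag{10}$$
By (8), the prior standard deviations of $I$ are at most
$$Ch^{2s}(h^d/m)^{1/2}.\tag{11}$$

In one cell, let $L_\xi$ be the Poisson likelihood ratio relative to $\xi=0$. Then $E_0L_\xi L_{\xi'}=e^{\tau\xi\xi'}$, where $0\le\tau\le6\zeta^2nh^{2s+d}$. The atom of $\nu_0$ at zero gives $\int L_\xi\,d\nu_0\ge1/2$. The divergence between the two mixtures in one cell therefore satisfies
$$\chi^2\le2\sum_{j\ge0}\frac{\tau^j}{j!}\Big(\int\xi^jd\nu\Big)^2\le2\sum_{j\ge k}\frac{\tau^j}{j!}.\tag{12}$$
The cells are independent, so the total variation distance of the full mixtures is at most $\frac12(e^{\Gamma\chi^2}-1)^{1/2}$.

Now take $1/h=\lceil(mn^k)^{1/D_k}\rceil$. Then
$$h\le N^{-1/D_k},\qquad nh^{2s+d}\le1,\qquad\Gamma\tau^k\le(6\zeta^2)^k.$$
So the total variation distance is below $1/4$. Since $h\to0$, we have $\Delta_0\ge ch^{ks}\ge cr_k$. The bound (11) is at most $Ch^sN^{-1/2}=o(r_k)$. Chebyshev's inequality and Lemma 2.3 complete the proof. ∎

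We can now define the estimator of $I$. Let $N_i$ be the number of observations with label $i$, and $\hat p_i=N_i/N$. Compute an entropy estimator $T^{(0)}$ from all the $Y_j$, and $T^{(i)}$ from those with label $i$. Before truncation, the estimator is
$$\hat I=T^{(0)}-\sum_{i:N_i>0}\hat p_iT^{(i)}.\tag{13}$$
Let $W_i$ be $T^{(i)}$ minus the corresponding oracle $\bar H$. Then (13) differs from $\bar I$ by $W_0-\sum_{i\ge1}\hat p_iW_i$. Given the labels, $W_1,W_2,\dots$ are independent. Writing $E_X$ for expectation given the labels,
$$E_X\Big(\sum_{i\ge1}\hat p_iW_i\Big)^2\le\Big(\sum_{i\ge1}\hat p_i|E_XW_i|\Big)^2+\sum_{i\ge1}\hat p_i^2E_XW_i^2.\tag{14}$$

**Theorem 2.1.** *Fix $0<\delta<1$. Uniformly over $2\le m\le N^{1-\delta}$,*
$$R_N(\mathcal B_m)\asymp\max_{k\ge1}\Big(\frac{m^{k-1}}{N^k}\Big)^{\frac{ks}{2ks+(k-1)d}}.$$
*The lower bound holds even if both marginals are known to be uniform.*

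**Proof.** Use Lemma 2.2 with $A=1/\delta$, and take $T^{(0)}=T_{N,1}$ and $T^{(i)}=T_{N_i,N/N_i}$. Put $r'=\max_{2\le k\le K}r_k+N^{-1}$. Then $\|W_0\|\le Cr'$.

By Chernoff's bound, the event $\Omega=\{\min_iN_i\ge\kappa n/2\}$ fails with probability at most $me^{-\kappa n/8}\le N^{-2}$. On $\Omega$,
$$\omega(N_i,N/N_i)=\sum_{k=2}^K(NN_i^{k-1})^{-a_k}\le Cr',\qquad N_i^{-A}\le C/N.$$
Thus $|E_XW_i|\le Cr'$ and $E_XW_i^2\le Cr'^2/\hat p_i$. Using (14) on $\Omega$ and the truncation off $\Omega$, we get
$$\sup_{\mathcal B_m}\|\hat I-\bar I\|\le C\Big(\max_{2\le k\le K}r_k+N^{-1}\Big).\tag{15}$$
Since $\|\bar I-I\|\le Cr_1$, the upper bound follows.

For $k>K$ we have $r_k\le n^{-ka}\le N^{-1}$, so the maximum is attained at some $k\le K$. If $m=2$, it is attained at some $k\le2$, by (2) and $\beta_2>1/2$. When the maximizer is at least $2$, Lemma 2.4 gives the lower bound.

For $k=1$, use the family (8) with $h=1$. Compare the law with all $\xi=1$ to the law with all $\xi=1-N^{-1/2}$. Their $N$-fold products have bounded Kullback–Leibler divergence. Their values of $I$ differ by at least $cN^{-1/2}$, because $G'(0)=0$ and $G''\ge c$. Le Cam's two-point bound gives $R_N\ge cN^{-1/2}$. ∎

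We next turn to the central limit theorem.

**Theorem 2.2.** *(i) Let $2\le m=m_N\le N$. There are estimators with*
$$\sup_{\mathcal B_m}\sqrt N\,\|\hat I-\bar I\|\to0$$
*if and only if $m=o(N^{1-d/(4s)})$. For these estimators, $\sqrt N(\hat I-I)/\sigma$ converges in law to $\mathcal N(0,1)$ along every sequence of laws in $\mathcal B_m$ with $\liminf\sigma>0$.*

*(ii) Let $s>d/4$. There is an estimator such that $\sqrt N(\hat I-I)$ converges in law to $\mathcal N(0,\sigma^2)$ for every fixed mixed pair with countably many labels, all $f_i\in\mathcal F$, and $\sum_i\sqrt{p_i}<\infty$.*

**Proof.** (i) We have
$$\sqrt N\,r_k=\big(N^d/n^{2ks}\big)^{(k-1)/(2D_k)}.$$
If $m=o(N^{1-d/(4s)})$, this tends to zero for each $k\ge2$, and (15) applies with $\delta=d/(4s)$. The normal limit follows from Lindeberg's theorem for the bounded summands of $\bar I$.

Otherwise $r_2\ge c_0N^{-1/2}$ along a subsequence. At the law supplied by Lemma 2.4 with $k=2$, we have $\|\hat I-I\|\ge cN^{-1/2}$. At the same law $\max_i\|\log(f_i/f)\|_\infty\to0$, so $\|\bar I-I\|=o(N^{-1/2})$. Hence $\sqrt N\|\hat I-\bar I\|$ does not tend to zero.

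(ii) Use (13) with $A=1$, applying $T_{q,\sqrt{N/q}}$ to each sample of size $q$. Let
$$\eta_N=\max_{1\le q\le N}\sqrt q\,\omega\big(q,\sqrt{N/q}\big).$$
The $k$-th summand here is monotone in $q$, with end values $N^{-a_k/2}$ and $N^{1/2-ka_k}$. Since $ka_k\ge2a_2>1/2$, we get $\eta_N\to0$. In particular, $\sqrt N\|W_0\|\to0$.

Put $S=\sum_i\sqrt{\hat p_i}$, and let $\hat m$ be the number of observed labels. By Lemma 2.2, $N$ times the right side of (14) is at most
$$C\big\{(\eta_NS+\hat m/\sqrt N)^2+\eta_N^2S+\hat m/N\big\}.$$
Jensen's inequality gives $ES\le\sum_i\sqrt{p_i}$. Moreover,
$$E\hat m/\sqrt N\le\sum_i\min(N^{-1/2},\sqrt Np_i)\to0$$
by dominated convergence, with dominating sequence $\sqrt{p_i}$. Thus $\sqrt N(\hat I-\bar I)\to0$ in probability. ∎

The transitions in (2) accumulate at $\beta=1$. The next theorem describes this endpoint. Its proof uses an expansion whose order grows with $N$.

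**Theorem 2.3.** *Let $m\le N$ and $n=N/m=N^{o(1)}$.*

*(i) If $n/\log N\to\infty$, then $R_N(\mathcal B_m)=N^{-s/(2s+d)+o(1)}$.*

*(ii) If $n/\log N\to0$, then $R_N(\mathcal B_m)=N^{-o(1)}$.*

**Proof.** (i) For each fixed $k\ge2$, Lemma 2.4 gives $R_N\ge N^{-a_k-o(1)}$. Letting $k\to\infty$ proves the lower bound.

For the upper bound, use (13) with the estimators of Lemma 2.1, where
$$K=\lceil\log N\rceil,\qquad\mathcal U_k=\{u:|u|\le U\},\qquad2^{U(2s+d)}=N.$$
Fix $0<\eta<s$ and let $C_\eta=(1-2^{-\eta})^{-1}$. Since $\sum_u2^{-\eta|u|}=C_\eta^{k-1}$ and $2^U\le N$,
$$\sum_{|u|>U}2^{-s|u|}\le C_\eta^{k-1}N^{-a+\eta},\qquad\sum_{|u|\le U}2^{d|u|/2}\le C_\eta^{k-1}N^{1/2-a+\eta}.$$
The event $\Omega$ above still fails with probability at most $N^{-2}$. On $\Omega$ the block sizes tend to infinity uniformly, so eventually $C_0C_\eta\varepsilon\le1/3$ for every sample used. For a sample of size $q$ we then have
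$$\mathcal E_1\le CN^{-a+\eta},\qquad\mathcal E_2\le C(KN/q)^{1/2}N^{-a+\eta}.$$
By (14), the risk is at most $C\sqrt K\,N^{-a+\eta}$, and $\eta$ is arbitrary.

(ii) Use the priors of Lemma 2.4 with $h=1$ and $k=2\lceil\eta\log N\rceil$, for a small fixed $\eta>0$. The bounds (10)–(12) hold for every $k$. Since $\tau\le n=o(k)$, (12) gives
$$\Gamma\chi^2\le4N(en/k)^k\to0.$$
As $k$ is even, (9) gives $G^{(k)}\ge(k-2)!\,c^k$ on $[0,\zeta]$. So $\Delta_0\ge c^k\ge N^{-C\eta}$ for large $N$, with constants independent of $k$ and $\eta$. The bound (11) is $O(m^{-1/2})=N^{-1/2+o(1)}$, which is $o(\Delta_0)$ when $\eta$ is small. Lemma 2.3 gives $R_N\ge cN^{-C\eta}$. Since $\eta$ is arbitrary and $R_N\le2\log B$, the claim follows. ∎

Finally we remove the balance condition. A rare label may now occur too few times for a given estimator to be computed. The following weights compensate for this.

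**Lemma 2.5.** *For integers $q,L\ge1$ there are numbers $\gamma(j)$, $j\ge0$, such that $\gamma(j)=1$ for $j<q$, $\gamma(j)=0$ for $j\ge qL$, $|\gamma(j)|\le e^{8qL}$, and*
$$|E\{J\gamma(J-1)\}|\le Cq^2/L$$
*for every Poisson variable $J$. The product is read as zero at $J=0$.*

**Proof.** Let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$, and put $b=4qL$. Define the polynomials
$$P(\lambda)=\frac{b\{1-\mathrm{Ch}_L(1-\lambda/b)\}}{L^2\lambda},\qquad F(\lambda)=\{1-(1-P(\lambda))^q\}\sum_{j<q}\frac{\lambda^j}{j!}=:\sum_j\gamma(j)\frac{\lambda^j}{j!}.$$
The first two claims hold because $P(0)=1$ and $\deg F<qL$. On the complex circle $|\lambda|=b$ we have $|P|\le1+5^L$, so $|F|\le7^{qL}e^b\le e^{2b}$. Cauchy's estimate gives $|\gamma(j)|\le j!\,b^{-j}e^{2b}\le e^{2b}$ for $j<qL$.

If $EJ=\lambda$, the expectation to be bounded equals $\lambda e^{-\lambda}F(\lambda)$. On $[0,2b]$ we have $0\le P\le1$ and $\lambda P\le2b/L^2$, so its absolute value is at most $2qb/L^2=8q^2/L$.

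For $\lambda>2b$ we have $1+|P|\le(2\lambda/b)^L\le e^{L\lambda/b}$ and $\sum_{j<q}\lambda^j/j!\le2^qe^{\lambda/2}$. Hence
$$\lambda e^{-\lambda}|F(\lambda)|\le2^q\lambda e^{-\lambda/4}\le8qLe^{-qL}\le C/L.\qquad∎$$

**Theorem 2.4.** *Uniformly over all $m\ge2$,*
$$R_N(\mathcal P_m)\asymp\min\Big\{1,\ \sup_{k\ge1}r_k+\frac m{N\log N}\Big\}.$$

**Proof.** Write $r=\sup_kr_k$, so that $N^{-1/2}\le r\le N^{-a}$.

*Upper bound.* Use Lemma 2.2 with $A=5$. The estimator $T_{N,1}$ of $H(f)$ has error at most $Cr$, so it remains to estimate $\sum_ip_iH(f_i)$.

We use a Poisson number of observations, with mean $N/2$. If that number exceeds $N$ we output zero, at an exponentially small cost. In the Poisson model the data for different labels are independent, and label $i$ has a Poisson count with mean $\lambda_i=Np_i/2$. We construct an estimator $S_i$ of $\lambda_iH(f_i)$ and use $(2/N)\sum_iS_i$.

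Fix a label, drop its index, and call its count $J$. Put $M_q=\min\{m,\max(1,N/q)\}$ and $\omega_q=\omega(q,M_q)$. Let $T_q=T_{q,M_q}$ be computed from the first $q$ observations with this label, let $T_0=0$, and let $\theta_q=ET_q$.

If $q\ge N/m$, then $\omega_q\le Cr$ and $qM_q\le N+q$. If $q<N/m$, then $M_q=m$, and monotonicity in $q$ gives $q(mq^k)^{-a_k}\le(N/m)r_k+m^{-a_k}$. So, with $\eta=(N/m)r+m^{-a}$,
$$q\omega_q\le C(qr+\eta),\qquad q^2M_q\omega_q^2\le C\{q(N+q)r^2+m\eta^2\}.\tag{16}$$
Since $\|T_q-H\|\le C(\sqrt{M_q}\,\omega_q+q^{-1/2})$ and $\lambda\le N$, it follows that
$$|E(JT_J)-\lambda H|\le C(\lambda r+\eta+1),\qquad\operatorname{var}(JT_J)\le C(N\lambda r^2+m\eta^2).\tag{17}$$
If $m\le\sqrt N$, take $S=JT_J$. Summing (17) over the labels gives total error at most $C(r+m/N)\le Cr$.

Suppose that $m>\sqrt N$, and let $Q=\lceil\sqrt{\log N}\rceil$. For $1\le q\le Q$ we have $\sqrt N\le M_q\le m$. Hence
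$$|\theta_q-H|\le Cq^{-5},\qquad ET_q^2\le Cm^{1-2a}.\tag{18}$$
Let $\gamma_q$ be given by Lemma 2.5 with $L=\lfloor a\log N/(40q)\rfloor$, and define
$$S=JT_J-\sum_{q=1}^{\min(Q,J)}J\gamma_q(J-1)(T_q-T_{q-1}).$$
Because $\gamma_q(J-1)=1$ when $q>J\ge1$,
$$E(S\mid J)=J\theta_{\max(J,Q)}-\sum_{q=1}^QJ\gamma_q(J-1)(\theta_q-\theta_{q-1}).$$
By (16), (18) and Lemma 2.5,
$$|ES-\lambda H|\le C\Big(\lambda r+\eta+Q^{-4}+\sum_{q\le Q}\frac{q^3}{\log N}\,q^{-5}\Big)\le C\Big(\lambda r+\eta+\frac1{\log N}\Big).$$
Also $|J\gamma_q(J-1)|\le N^{a/5}\log N$, so
$$\|S-JT_J\|\le CQN^{a/5}(\log N)\,m^{1/2-a}\le C\sqrt m/\log N.$$
Sum the biases and the variances over the labels, using (17). The total error is at most
$$C\Big(r+\frac{m^{1-a}}N+\frac m{N\log N}\Big)\le C\Big(r+\frac m{N\log N}\Big).$$
Truncation also bounds it by a constant.

*Lower bound.* If $m\le N^{1-a/2}$, Theorem 2.1 gives $R_N(\mathcal P_m)\ge cr$. For larger $m$, we have $r\le C\min\{1,m/(N\log N)\}$. It therefore suffices to prove the lower bound $c\min\{1,m/(N\log N)\}$ for $m\ge\sqrt N$.

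Let $L=\lceil\log N\rceil$, $b=L/100$ and $x_0=b/L^2$. Let $x_0<\dots<x_L=b$ be the extremal points of $\mathrm{Ch}_L$ transferred to $[x_0,b]$. Let $\alpha_l$ be the Lagrange weights for which $\sum_l\alpha_lP(x_l)=P(0)$ whenever $\deg P\le L$. They alternate in sign, so
$$\sum_l|\alpha_l|=\mathrm{Ch}_L\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9.$$
The signed measure $\mu=\sum_l\frac{x_0\alpha_l}{9x_l}\delta_{x_l}$ thus has $|\mu|(\mathbb R)\le1$, and
$$\int x\,d\mu=\frac{x_0}9,\qquad\int x\,d|\mu|\le x_0,\qquad\int x^jd\mu=0\quad(2\le j\le L).\tag{19}$$

Take $\Gamma=\min\{\lfloor(m-1)/2\rfloor,NL\}$ pairs of labels. The two labels of a pair have intensities $\lambda(1\pm\zeta\xi\psi)$, with $\zeta,\psi$ as in Lemma 2.4 and $(\lambda,\xi)$ drawn independently for each pair. One further label has constant intensity $2N$.

Under both priors, $\lambda$ has law $|\mu|$, completed by an atom at zero. Under $\pi_1$, $\xi$ is a fair random sign if $\mu\{\lambda\}>0$ and is zero otherwise. Under $\pi_0$, the same rule is used with $\mu\{\lambda\}<0$. The two laws of $(\lambda,\xi)$ differ by $\mu\otimes(\frac12\delta_1+\frac12\delta_{-1}-\delta_0)$.

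Given that a pair has $j$ points, they are independent, with a law that is affine in $\xi$ and free of $\lambda$. The contributions of $j=0$ and $j=1$ therefore cancel. Expanding the exponential and using (19), the total variation distance for one pair is at most
$$\sum_{j\ge2}\Big|\int e^{-2\lambda}\frac{(2\lambda)^j}{j!}\,d\mu\Big|\le\sum_{t>L}\frac{(4b)^t}{t!}\le\sum_{t>L}\Big(\frac{4e}{100}\Big)^t\le N^{-2}.$$
For the full process it is at most $\Gamma N^{-2}\to0$.

The total intensity is $\Lambda=2N+2\sum\lambda$, where sums run over the pairs. The normalized law lies in $\mathcal P_m$ and has uniform $Y$, so
$$I=G_0\Lambda^{-1}\sum\lambda|\xi|$$
for a constant $G_0>0$. The mean of $\Lambda$ lies in $[2N,3N]$ and is the same under both priors. By (19), the two means of $\sum\lambda|\xi|$ are at most $\Gamma x_0$ and differ by $\Gamma x_0/9$. Both $\sum\lambda$ and $\sum\lambda|\xi|$ have variance at most $\Gamma bx_0=\Gamma L^2x_0^2=o(\Gamma^2x_0^2)$.

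Hence $I$ concentrates, within $o(\Gamma x_0/N)$, at two values that differ by at least
$$c\,\Gamma x_0/N\asymp\min\{1,m/(N\log N)\}.$$
Lemma 2.3 completes the proof. ∎

## 3 Numerical illustration

Table 1 lists the first regimes of Theorem 2.1 for Lipschitz densities and $m=N^\beta$. The entries are exact values from (2); no simulation is involved.

| order $k$ | $d=1$: range of $\beta$ | $d=1$: rate | $d=10$: range of $\beta$ | $d=10$: rate |
|---|---|---|---|---|
| 1 | $[0,3/4]$ | $N^{-1/2}$ | none | |
| 2 | $[3/4,13/14]$ | $(m/N^2)^{2/5}$ | $[0,11/16]$ | $(m/N^2)^{1/7}$ |
| 3 | $[13/14,29/30]$ | $(m^2/N^3)^{3/8}$ | $[11/16,37/42]$ | $(m^2/N^3)^{3/26}$ |
| 4 | $[29/30,51/52]$ | $(m^3/N^4)^{4/11}$ | $[37/42,15/16]$ | $(m^3/N^4)^{2/19}$ |
| limit | $\beta\uparrow1$ | $N^{-1/3}$ | $\beta\uparrow1$ | $N^{-1/12}$ |

*Table 1. Minimax rates for balanced labels and $s=1$.*

For $d=1$ and $m=N^{3/4}$ equally likely labels, each label has about $N^{1/4}$ observations, which determine its entropy only to order $N^{-1/8}$. The mutual information can nevertheless be estimated to order $N^{-1/2}$.

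Higher-order regimes also occur without balance. For $d=10$, Theorem 2.4 gives the cubic rate on $11/16\le\beta\le17/20$, and the rate $m/(N\log N)$ on $17/20<\beta\le1$.

Mutual information is unchanged by bijective transformations of $Y$, so the results cover some heavy-tailed models. For example, the map $y\mapsto\frac12+\frac1\pi\arctan y$ sends Cauchy densities with location and scale in a compact subset of $\mathbb R\times(0,\infty)$ into $\mathcal F$, for any $s$ and a suitable $B$. Densities with different tail exponents are not covered. Our estimators use $s$ and $B$, and adaptation to unknown smoothness remains open.
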